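\documentclass[12pt]{article}
\usepackage[margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\A}{\mathcal A}
\newcommand{\C}{\mathcal C}
\newcommand{\X}{\mathcal X}
\newcommand{\one}{\mathbf 1}
\newcommand{\ph}{\varphi}
\newcommand{\pb}{\bar\varphi}
\newcommand{\eps}{\varepsilon}

\title{The Minimax Rate of Imbalanced Classification\\ at Every Capacity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When a minority class has prevalence $\pi_0$ and only a fraction $b\pi_0$ of all cases can be reviewed, a classifier is judged by its capacity-adjusted detection rate $M$. Fraiman and Fraiman proved consistency for this problem over classes of finite VC dimension $V$, for fixed $b$ and $\pi_0$. We determine the minimax rate, up to universal constants, for every sample size $n$, prevalence and capacity. With $t=\min\{b,1-b\pi_0\}$, the shortfall in $M$ at confidence $1-\delta$ is of order
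\[
\min\Bigl\{t,\ \sqrt{t\,\bigl(V\log(e/t)+\log(1/\delta)\bigr)/(n\pi_0)}\Bigr\}.
\]
One ranking, learned without knowing $b$, attains this rate at all capacities simultaneously and satisfies every capacity constraint with no slack. No assumption on the distribution is needed. The lower bound holds for half-spaces, even if the learner is told $b$ and the law of the features. In contrast, every method that selects its classifier from the class can be inconsistent although $n\pi_0\to\infty$.
\end{abstract}

\tableofcontents

\section{Introduction}

An audit team or a screening clinic can follow up only a limited share of the cases it receives, and that share changes with staffing and demand. Its historical records may be large and still contain few instances of the event it is looking for. Such a team needs to know how much detection it loses by learning from these records, and whether a change of budget calls for a new model.

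Fraiman and Fraiman~\cite{FF} formalize the task as maximizing sensitivity over $\C_b=\{g\in\C:\PP(g(X)=0)\le b\pi_0\}$, where $0$ is the minority label. Their general theorem (Theorem~1 and Corollary~1 of~\cite{FF}) states that empirical risk minimization over $\C_b$ is consistent if $\C$ has finite VC dimension. It concerns one fixed pair $(b,\pi_0)$ and gives no rate. Moreover, the set $\C_b$ over which it minimizes depends on the unknown law of $X$.

We strengthen this theorem in three ways. First, we find the minimax rate at every capacity (Theorems~\ref{thm:upper} and~\ref{thm:lower}). At a fixed confidence level there are three regimes.
\begin{center}
\renewcommand{\arraystretch}{1.5}
\begin{tabular}{lll}
\hline
Capacity & Range & Order of the shortfall in $M$\\
\hline
scarce & $b<1$ & $\min\{b,\sqrt{bV\log(e/b)/(n\pi_0)}\}$\\
moderate & $1\le b\le 1/(2\pi_0)$ & $\min\{1,\sqrt{V/(n\pi_0)}\}$\\
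ample & $\beta=1-b\pi_0<1/2$ & $\min\{\beta,\sqrt{\beta V\log(e/\beta)/(n\pi_0)}\}$\\
\hline
\end{tabular}
\end{center}
No factor $\log n$ or $\log(1/\pi_0)$ appears. In particular, the logarithm for a scarce budget involves $b$, not the much smaller flagged fraction $b\pi_0$.

Second, the whole profile is attained by thresholding one score. On a single event of probability $1-\delta$, all the resulting classifiers are feasible, and each has the optimal rate for its own capacity.

Third, we show that this requires leaving the class $\C$. For a class with $V=1$, any method that outputs a member of $\C$, or a mixture of members, needs $n\pi_0$ to be at least of order $b^{-1}\log(1/(b\pi_0))$ (Proposition~\ref{prop:proper}).

Section~\ref{sec:theory} states the main results, and Section~\ref{sec:upper} constructs the ranking. Section~\ref{sec:lower} proves the lower bounds. Section~\ref{sec:ext} removes randomization when $X$ has a density, and Section~\ref{sec:concl} concludes.

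\subsection*{Relation to existing work}
Classification under a mass constraint goes back to Cl\'emen\c{c}on and Vayatis~\cite{CV}. For one fixed mass, and under two-sided bounds on the densities of the scores, they bound the excess error by $O(\sqrt{V/n})$. Neyman--Pearson classification at a fixed level is studied in~\cite{RT,KK}. The role of $n\pi_0$ as an effective sample size is established in~\cite{APS} for the unconstrained balanced risk.

Predictors that serve many objectives at once are called omnipredictors~\cite{GKRSW}, and budget constraints were added to that framework in~\cite{HLRY}. The best guarantees that we know of are additive errors of order $\sqrt{V/n}$ up to logarithms~\cite{OKK,GT,NR}. An additive error of this size is $\sqrt{V/n}/\pi_0$ on the scale of $M$. It exceeds our moderate-capacity rate by the factor $\pi_0^{-1/2}$, and it does not shrink at scarce or ample capacities.

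Several of our tools are borrowed. Gibbs and Tibshirani~\cite{GT} fit one classifier per cost and merge them by an online game. We follow this plan, with cost-dependent smoothing and learning rates; products with several learning rates appear in~\cite{GSE}. Lemma~\ref{lem:loo} is the forward and reverse martingale argument of~\cite{ACSZ}, in a second-order form like that of~\cite{MQZ}. Building a finite cover by enumerating labelings is an idea of~\cite{HKLM}. The final calibration uses the ROC convex hull~\cite{PF}.

\section{Theoretical Framework}\label{sec:theory}

\subsection{Setup and notation}
We observe $n$ independent copies of $(X,Y)\in\X\times\{0,1\}$. Let $\mu$ be the law of $X$, let $Z=\one_{\{Y=0\}}$, and let $\pi_0=\E Z\in(0,1/2]$. As in the procedures of~\cite{FF}, $\pi_0$ is given. Nothing else about the distribution is known.

Since $\mu$ may have atoms, we allow randomized decisions. Each case carries an independent vector $\xi=(\xi_1,\xi_2,\xi_3)$, uniform on $[0,1]^3$. A \emph{rule} is a function $h(x,\xi)\in[0,1]$, the probability of assigning label $0$ (flagging). Sets are identified with their indicators. Define the sensitivity, the load, and the utility at price $\lambda\ge0$ by
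\[
F(h)=\frac{\E[Zh]}{\pi_0},\qquad c(h)=\frac{\E h}{\pi_0},\qquad u_\lambda(h)=F(h)-\lambda c(h).
\]
Note that $F(h)\le\min\{1,c(h)\}$. The capacity constraint is $c(h)\le b$, and the metric $M$ of~\cite{FF} is $M_b(h)=F(h)\min\{1,b/c(h)\}$.

Let $\C$ be a class of classifiers of VC dimension at most $V$, where $V\ge1$. We take $\C$ countable to avoid questions of measurability. Let $\A$ consist of the regions $\{g=0\}$, $g\in\C$, together with $\emptyset$ and $\X$. Its VC dimension is at most $V+2\le3V$. Our benchmark is
\[
M_b^\star=\sup\{F(h):h\in\operatorname{conv}\A,\ c(h)\le b\}\ \ge\ \sup_{g\in\C}M_b(g).
\]
For $\delta\in(0,1/2]$ and $0<b<1/\pi_0$, put
\[
t_b=\min\{b,1-b\pi_0\},\quad H(t)=V\log\frac et+\log\frac1\delta,\quad
r_b=\min\Bigl\{t_b,\sqrt{\frac{t_bH(t_b)}{n\pi_0}}\Bigr\}.
\]
The letter $C$ denotes positive universal constants that may change from line to line.

\subsection{The optimal rate}

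\begin{theorem}\label{thm:upper}
There is a procedure that, given $\C$, $\pi_0$, $\delta$ and the sample, returns a score $s(x,\xi)$ with the following property. Let $\hat h_b=\one_{\{s\le b\}}$. For every distribution with prevalence $\pi_0$, with probability at least $1-\delta$,
\[
c(\hat h_b)\le b\quad\text{and}\quad M_b(\hat h_b)\ge M_b^\star-Cr_b
\qquad\text{for all } b\in(0,1/\pi_0).
\]
\end{theorem}

Call $\C$ \emph{$J$-rich} if there is an infinite set of points in which every $J$-element subset, and the complement of that subset, is cut out by some region $\{g=0\}$, $g\in\C$. Half-spaces in $\mathbb R^d$, $d\ge2$, have $V=d+1$ and are $J$-rich with $J=\lfloor d/2\rfloor\ge V/4$. Indeed, on the points $(i,i^2,\dots,i^d)$, $i\in\mathbb N$, the affine function $\prod_{j\le J}(i-i_j)^2-1/2$ is negative exactly at $i_1,\dots,i_J$.

\begin{theorem}\label{thm:lower}
Let $\delta\le1/8$, $n\ge1$, $\pi_0\le1/2$ and $0<b<1/\pi_0$. Suppose that either
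\begin{enumerate}
\item[(a)] $\C$ is $J$-rich for some $J\ge V/4$, or
\item[(b)] $\C$ has VC dimension $V\ge3$ and $1\le b\le1/(2\pi_0)$.
\end{enumerate}
For every learning procedure $\hat h$, even one that knows $b$ and $\mu$, there is a distribution with prevalence $\pi_0$ under which
\[
\PP\Bigl(\sup_{g\in\C_b}M_b(g)-M_b(\hat h)\ge r_b/C\Bigr)>\delta .
\]
\end{theorem}

\section{Construction and Statistical Guarantees}\label{sec:upper}

The procedure has four stages. We replace $\A$ by a finite dictionary whose size is controlled by the number of minority observations. We attach confidence bounds to its members. We then turn the resulting list into a nested family of sets, and finally we calibrate that family.

\subsection{Preliminary bounds}
Any feasible rule with $F\ge b\pi_0$ has shortfall at most $\min\{b,1\}-b\pi_0\le t_b$. Let $C_0$ be a large universal constant. If $n\pi_0\le C_0H(1)$, then $t_b\le Cr_b$, and the score $s=\xi_3/\pi_0$ proves Theorem~\ref{thm:upper}. From now on assume $n\pi_0>C_0H(1)$.

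Take five disjoint blocks of the sample, each of even size $m\ge n/10$, and put $N=m\pi_0$. Let $\kappa$ solve $N\kappa=H(\kappa)$. By the choice of $C_0$, we may assume that $\kappa$ is below any given universal constant. Set
\[
L=N\kappa,\quad \Lambda=\log\frac e\kappa,\quad \tau=\kappa^{1/4},\quad
\ph(t)=\sqrt{\frac{tH(t)}N},\quad \pb(t)=\ph(\min\{t,1\})+\kappa .
\]
The functions $\ph$ (on $[0,1]$, with $\ph(0)=0$) and $\pb$ are concave and nondecreasing. We have $\ph(t)\ge t$ for $t\le\kappa$, and $\kappa\le\ph(t)\le\sqrt{\kappa t}\le t$ for $t\ge\kappa$. Since $H(\tau)\ge L/4$, $H(1)\ge L/\Lambda$ and $H(2^{-r}t)\le(1+r)H(t)$,
\begin{equation}\label{eq:phi}
\sqrt{\kappa t}\le2\ph(t)\ \ (t\le\tau),\qquad
\sqrt{\kappa t/\Lambda}\le\ph(t),\qquad
\sum_{r\ge0}\ph(2^{-r}t)\le C\ph(t).
\end{equation}
If $|\hat x-x|\le C\pb(x)$, then $\hat x+\kappa$ and $x+\kappa$ are of the same order. Hence, for a suitable constant $C'$, the observable numbers $\hat x\pm C'\pb(\hat x)$ enclose $x$ and lie within $C\pb(x)$ of it. This is how we pass from deviation bounds to confidence bounds.

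We use three classical facts about a class of sets of VC dimension at most $3V$ and a probability measure $Q$.
\begin{itemize}
\item By Sauer's lemma, the class has at most $(4eN/(3V))^{3V}\le e^{CL}$ traces on any set of at most $4N$ points.
\item For $0<r\le1$, it has an $r$-net for $Q(\cdot\,\triangle\,\cdot)$ of cardinality at most $e^{CV\log(e/r)}$~\cite{Ha}.
\item Let $0<\alpha,\nu,\delta'\le1/2$, and let $\hat Q$ be the empirical measure of at least $C(V\log\frac1\nu+\log\frac1{\delta'})/(\alpha^2\nu)$ independent draws. With probability at least $1-\delta'$, we have $|\hat Q-Q|\le\alpha(\hat Q+Q+\nu)$ on the whole class~\cite{LLS}.
\end{itemize}
Apply the third fact to the class and to its complements, for each dyadic $\nu\in[C\kappa,1/2]$, with $\delta'=\delta\nu$ and $\alpha$ of order $\ph(\nu)/\nu$. For a sample of size at least $N/2$ this gives, with probability at least $1-C\delta$,
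\begin{equation}\label{eq:vc}
|\hat Q(A)-Q(A)|\le C\pb\bigl(\min\{Q(A),1-Q(A)\}\bigr)\quad\text{for all $A$ in the class.}
\end{equation}
With probability at least $1-C\delta$, every block has between $N/2$ and $2N$ minority observations. Thus \eqref{eq:vc} applies to both $\mu$ and $F$.

Each stage is analyzed conditionally on the earlier blocks, on the event that the earlier stages succeeded. If a construction is undefined outside that event, the procedure returns $s=\xi_3/\pi_0$. The total failure probability will be $C\delta$. This suffices, because replacing $\delta$ by $\delta/C$ changes $H$ by a bounded factor.

\subsection{A finite dictionary}

\begin{lemma}\label{lem:loo}
Let $W_1,\dots,W_m$ be i.i.d., let $S_i$ be the multiset $\{W_1,\dots,W_i\}$, and let $\ell(w;S)\in[-1,1]$. Write $\ell_i=\ell(W_i;S_i)$. For $0<\theta\le1/4$ and $x>0$, with probability at least $1-2e^{-x}$,
\[
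\sum_{i>m/2}\E[\ell_i\mid W_1,\dots,W_{i-1}]\le
\sum_{i>m/2}\frac1i\sum_{w\in S_i}\bigl(\ell(w;S_i)+3\theta\ell(w;S_i)^2\bigr)+\frac{2x}\theta .
\]
\end{lemma}

\begin{proof}
For $|v|\le1/4$ we have $e^{-v-v^2}\le1-v$ and $e^{v+v^2}\le1+v+3v^2$. Take $v=\theta\ell_i$. The first inequality, successive conditioning and Markov's inequality bound the left side by $\sum_{i>m/2}(\ell_i+\theta\ell_i^2)+x/\theta$, except with probability $e^{-x}$.

Now reveal the observations in reverse order. Given $S_i,W_{i+1},\dots,W_m$, the point $W_i$ is uniform on $S_i$. The second inequality therefore bounds $\sum_{i>m/2}(\ell_i+\theta\ell_i^2)$ by the double sum plus $x/\theta$, except with probability $e^{-x}$.
\end{proof}

Partition $\A$ into \emph{cells} according to the trace on the minority points of block~1. There are at most $e^{CL}$ cells. For a cell $a$, fix a representative $A_a\in a$, and let $\hat F_a$ be the fraction of those points that lie in $A_a$.

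\begin{proposition}\label{prop:dict}
Blocks 1 and 2 determine sets $G_a\subseteq A_a$, depending on $(x,\xi_1)$, such that with probability at least $1-C\delta$ the following hold for all cells $a$ and all $A\in a$.
\begin{enumerate}
\item[(i)] $F(A_a\setminus G_a)\le\tau$, and $|F(A)-\hat F_a|+|F(G_a)-\hat F_a|\le C\pb(\hat F_a)$.
\item[(ii)] If $0\le\lambda\le1$ and $u_\lambda(A)\ge0$, then $u_\lambda(G_a)\ge u_\lambda(A)-C\pb(F(A))$.
\end{enumerate}
\end{proposition}

\begin{proof}
\textit{Step 1: construction.} Let $p=1$ if $\hat F_a\le\tau$, and $p=\lceil\Lambda\rceil$ otherwise. By \eqref{eq:phi},
\begin{equation}\label{eq:p}
p\kappa+\sqrt{\kappa\hat F_a/p}\le C\pb(\hat F_a).
\end{equation}
Given a multiset $S$ of feature vectors, start from a member of $a$ that contains the fewest points of $S$, say $n_0$ of them. As long as intersecting the current set with some member of $a$ removes more than $n_0/p$ points of $S$, do so. All choices follow a fixed enumeration of $\A$. The result $R(S)$ is an intersection of at most $p$ members of $a$, and
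\begin{equation}\label{eq:R}
|S\cap R(S)|\le|S\cap A|,\qquad |S\cap(R(S)\setminus A)|\le|S\cap A|/p\qquad(A\in a).
\end{equation}
Let $S_i$ consist of the first $i$ feature vectors of block~2. Define
\[
h_a(x)=\frac2m\sum_{i>m/2}\one\{x\in R(S_{i-1}\cup\{x\})\},\qquad
G_a=\{x\in A_a,\ \xi_1\le h_a(x)\},
\]
where the union is one of multisets.

\textit{Step 2: sensitivity.} With probability at least $1-C\delta$, whenever $A$ and $A'$ share a cell, $A\setminus A'$ contains at most $CL$ minority points of block~2. To see this, pair the observations of the two blocks and swap each pair at random. The sets $A\setminus A'$ have at most $e^{CL}$ traces on the pooled minority points. A trace with $j$ points avoids block~1 with probability at most $2^{-j}$, and a union bound gives the claim.

It follows that $A_a\setminus R(S_i)$ contains at most $CpL$ minority points of block~2, for every $i$. Apply Lemma~\ref{lem:loo} to $\ell=Z\one\{X\in A_a\setminus R(S)\}$, with $\theta=1/4$ and $x=CL$. A union bound over cells gives $(N/2)F(A_a\setminus G_a)\le CpL$, so $F(A_a\setminus G_a)\le Cp\kappa\le\tau$. Together with \eqref{eq:vc} and \eqref{eq:p}, this proves (i).

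\textit{Step 3: load.} Given block~1, fix $A^\circ\in a$ with $c(A^\circ)\le\inf_{A\in a}c(A)+\kappa$. Apply Lemma~\ref{lem:loo} to $\ell=\one_{R(S)}-\one_{A^\circ}$, with $x=CL$. Let $n_+$ and $n_-$ count the points of $S_i$ at which $\ell=1$ and $\ell=-1$. By \eqref{eq:R}, $n_+\le n_-$ and $n_+\le|S_m\cap A^\circ|/p$. The inner sum in the lemma is therefore
\[
(1+3\theta)n_+-(1-3\theta)n_-\le6\theta|S_m\cap A^\circ|/p .
\]
By Bernstein's inequality, $|S_m\cap A^\circ|\le2Nc(A^\circ)+CL$. Hence, with probability at least $1-C\delta$, for all cells,
\[
c(G_a)\le c(h_a)\le c(A^\circ)+C\theta\,(c(A^\circ)+\kappa)/p+C\kappa/\theta .
\]
The parameter $\theta\le1/4$ enters only the analysis and may depend on $A^\circ$ and $p$. Optimizing it gives
\[
c(G_a)\le c(A)+C\bigl(\sqrt{\kappa c(A)/p}+\kappa\bigr)\qquad(A\in a).
\]
Under the hypothesis of (ii), $\lambda^2c(A)\le F(A)\le C(\hat F_a+\kappa)$. Now (ii) follows from \eqref{eq:p} and (i).
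\end{proof}

\subsection{Confidence bounds}

\begin{definition}
A \emph{certificate} is a triple $(G,f,k)$, where $G$ is a set, $0\le f\le F(G)$ and $c(G)\le k\le1/\pi_0$. It is \emph{low} if $\pi_0k\le1/2$ and \emph{high} otherwise. Its \emph{size} is $f$ if it is low and $1-\pi_0k$ if it is high. Its \emph{value} at price $\lambda$ is $f-\lambda k$. The \emph{trivial} certificates are $(\emptyset,0,0)$ and $(\X,1,1/\pi_0)$.
\end{definition}

For a rule $h$ put $t(h)=\min\{F(h),1-\pi_0c(h)\}$. A union bound over the dictionary would lose a factor $\sqrt\Lambda$. We avoid this loss by a dichotomy: a set either improves substantially when intersected with another one, or belongs to a family to which chaining applies.

\begin{proposition}\label{prop:cert}
Blocks 1--3 determine a finite list of triples, including the trivial ones, such that with probability at least $1-C\delta$ all of them are certificates and the following holds. For every $A\in\A$ and $\lambda\ge0$, some member of the list has value at least $u_\lambda(A)-C\pb(t(A))$ and size at most $C(t(A)+\kappa)$.
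\end{proposition}

\begin{proof}
We list three kinds of nontrivial triples. In each, $f$ is truncated below at $0$ and $k$ above at $1/\pi_0$.

\textit{Step 1: members of $\A$.} For each trace of $\A$ on block~1, list one set with that trace, with the confidence bounds for $F$ and $\mu=\pi_0c$ given by \eqref{eq:vc}. These bounds depend only on the trace.

\textit{Step 2: intersections.} Let $\mathcal D$ consist of $\emptyset$ and the sets $G_a$. Let $\hat F(B)$ and $\hat c(B)$ be the numbers of minority points and of all points of block~3 in $B$, divided by $N$. By Bernstein's inequality, with probability at least $1-C\delta$,
\[
\bigl|\sqrt{\hat\nu(B)}-\sqrt{\nu(B)}\bigr|\le C\sqrt\kappa
\]
for $\nu\in\{F,c\}$ and all $B$ of the form $G\cap G'$ or $G\setminus G'$ with $G,G'\in\mathcal D$. This gives confidence bounds $\nu^-\le\nu\le\nu^+$ with $|\nu^\pm-\nu|\le C(\sqrt{\kappa\nu}+\kappa)$. List $(B,F^-(B),c^+(B))$ for every $B=G\cap G'$, allowing $G=G'$.

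\textit{Step 3: tight sets.} For an integer $i\ge0$, call $G\in\mathcal D$ \emph{$i$-tight} if
\[
2^{-i}c^+(G\setminus G')\le4F^-(G\setminus G')+\tau\quad\text{for all }G'\in\mathcal D .
\]
We claim that, with probability at least $1-C\delta$, for all $i$ and all $i$-tight $G$,
\begin{equation}\label{eq:tight}
|\hat c(G)-c(G)|\le C2^i\ph(\max\{F(G),\tau\}).
\end{equation}
Let $r_*$ be the largest integer with $2^{-r_*}\ge\tau$. For $0\le l\le r_*$, let $\mathcal T_{i,l}$ consist of the $G\in\mathcal D$ with $F(G)\le2^{-l}$ and $2^{-i}c(G\setminus G')\le4F(G\setminus G')+\tau$ for all $G'\in\mathcal D$. This family does not depend on block~3. Its members satisfy
\[
c(G)\le5\cdot2^{i-l},\qquad c(G\triangle G')\le2^i\bigl(4F(G\triangle G')+2\tau\bigr).
\]
Each member is within $F$-distance $\tau$ of a set in $\A$. So for $l\le r\le r_*$, the family contains a $C2^{i-r}$-net for $c(\cdot\,\triangle\,\cdot)$ of cardinality at most $e^{CH(2^{-r})}$. For $r=r_*+1$ the whole family is such a net, because $L\le4H(\tau)$.

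Join $\emptyset$ to $G$ through its nearest points in these nets. There are at most $e^{CH(2^{-r})}$ possible links at level $r$, and the two ends of a link differ on a set of load at most $C2^{i-r}$. Bernstein's inequality with exponent $x=C(i+1)H(2^{-r})$ bounds the increment of $\hat c-c$ along every such link by
\[
C\bigl(\sqrt{2^{i-r}x/N}+x/N\bigr)\le C2^i\ph(2^{-r}).
\]
The failure probabilities sum to at most $C\delta$ over all $i$ and $l\le r$. Summing over $r$ with \eqref{eq:phi} gives $|\hat c-c|\le C2^i\ph(2^{-l})$ on $\mathcal T_{i,l}$. On the event of Step~2, an $i$-tight $G$ lies in some $\mathcal T_{i,l}$ with $2^{-l}\le2\max\{F(G),\tau\}$. This proves \eqref{eq:tight}.

Every $G_a$ is $i$-tight for large $i$. With $i$ the smallest such integer, list
\[
\bigl(G_a,\ \hat F_a-C\pb(\hat F_a),\ \hat c(G_a)+C2^i\pb(\max\{\hat F_a,\tau\})\bigr).
\]
It is a certificate by \eqref{eq:tight} and Proposition~\ref{prop:dict}(i).

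\textit{Step 4: conclusion.} We may assume $u_\lambda(A)>\max\{u_\lambda(\emptyset),u_\lambda(\X)\}$, since otherwise a trivial certificate works. Then $0<\lambda<1$ and $F(A)>\mu(A)$.

Suppose $\mu(A)>1/2$. Then $t(A)=1-\mu(A)$. Comparison with $\emptyset$ gives $\lambda/\pi_0<2$, and comparison with $\X$ gives $1-F(A)\le2t(A)$. The certificate of Step~1 for the trace of $A$ is high, has size at most $t(A)$, and has the required value.

Suppose $\mu(A)\le1/2$, so that $F(A)\le2t(A)$. Let $G=G_a$, where $A\in a$. By Proposition~\ref{prop:dict}, it suffices to find a certificate of value at least $u_\lambda(G)-C\pb(F(A))$ with $f\le F(G)$. Indeed, its size is at most $f$ unless it is high with $f<1/2$, and in that case a trivial certificate has at least the same value. If $u_\lambda(G)\le0$, take $\emptyset$. Otherwise $\lambda c(G)\le F(G)$. Choose $i$ with $2^{-i}\le\lambda<2^{1-i}$.
\begin{itemize}
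\item If $F(A)\le\tau$, the certificate of Step~2 for $G$ loses at most $C(\sqrt{\kappa F(A)}+\kappa)\le C\pb(F(A))$, by \eqref{eq:phi}.
\item If $F(A)>\tau$ and $G$ is $i$-tight, the certificate of Step~3 loses at most $C\pb(F(A))$.
\item If $G$ is not $i$-tight, take a witness $G'$. From $c^+\le2c+C\kappa$ and $F^-\ge F/2-C\kappa$ we get
\[
u_\lambda(G\cap G')-u_\lambda(G)=\lambda c(G\setminus G')-F(G\setminus G')\ge\tau/2-C\kappa\ge\tau/4 .
\]
The certificate of Step~2 for $G\cap G'$ loses at most $C\sqrt\kappa\le\tau/4$, so its value is at least $u_\lambda(G)$.\qedhere
\end{itemize}
\end{proof}

\subsection{From certificates to nested sets}

The sets that are best at different prices need not be nested. The next lemma orders a sequence of rules, at a cost that is small wherever the rules vary slowly with the logarithm of the price.

\begin{lemma}\label{lem:order}
Let $0\le y_1<\dots<y_K$ and $\lambda_j=e^{-y_j}$. Let $\rho_j\in(0,1]$, and let $\omega_j>0$ with $\sum_j\omega_j\le1$. Let $h_1,\dots,h_K$ be rules depending on $(x,\xi_1)$, and suppose that, pointwise,
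\begin{equation}\label{eq:slow}
\max\bigl\{|\rho_{j+1}-\rho_j|,\ \rho_j|h_{j+1}-h_j|\bigr\}\le y_{j+1}-y_j .
\end{equation}
From $m$ observations one can compute rules $q_1\le\dots\le q_K$, depending on $(x,\xi_1)$, such that with probability at least $1-\delta$,
\[
u_{\lambda_j}(q_j)\ge u_{\lambda_j}(h_j)-\frac{16}{N\rho_j}\log\frac1{\delta\omega_j^2}\qquad\text{for all }j .
\]
\end{lemma}

\begin{proof}
Put $\theta_j=\rho_j/8$.

\textit{Step 1: an isotonic inequality.} Fix a point $(x,\xi_1)$ and weights $w_j>0$. With $d_j=h_j-q_j$, let $q$ minimize
\[
\sum_jw_j\bigl(d_j^2/2+\theta_jd_j^3/3\bigr)\quad\text{over }0\le q_1\le\dots\le q_K\le1 .
\]
The objective is strictly convex, so $q$ is unique and continuous in $(h,w)$. We claim that for both $z=0$ and $z=1$, the numbers $v_j=(z-\lambda_j)d_j$ satisfy
\begin{equation}\label{eq:iso}
\sum_jw_j(v_j+\theta_jv_j^2)\le0 .
\end{equation}
Let $\psi_j=w_j(d_j+\theta_jd_j^2)$, which has the sign of $d_j$. Consider a maximal run of indices on which $q$ is constant. Every initial partial sum of $\psi_j$ over the run is nonnegative. If the common value is positive, this follows by lowering that initial segment; if it is $0$, all $d_j$ in the run are nonnegative. The total over the run is nonpositive. This follows by raising the whole run or, if the common value is $1$, from $d_j\le0$. Hence the total is zero.

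Put $\zeta_j=\lambda_j(1-\theta_jd_j)/(1+\theta_jd_j)$. Within a run, \eqref{eq:slow} gives $|\theta_{j+1}d_{j+1}-\theta_jd_j|\le(y_{j+1}-y_j)/4$. The function $\log\frac{1+v}{1-v}$ is $4$-Lipschitz on $[-1/8,1/8]$, so $\zeta_j$ is nonincreasing along the run. Summation by parts gives $\sum_j\psi_j\zeta_j\ge0$. Since $(z-\lambda_j)^2\le z+\lambda_j$, the left side of \eqref{eq:iso} is at most $z\sum_j\psi_j-\sum_j\psi_j\zeta_j\le0$.

\textit{Step 2: sequential weights.} Start with $Q_{j,0}=1$. At time $i$, let $q_{1,i}\le\dots\le q_{K,i}$ be the rules obtained by applying Step~1 at every point, with $w_j=\omega_j\theta_j/(2Q_{j,i-1})$. Let $v_{j,i}$ be the value of $(Z-\lambda_j)(h_j-q_{j,i})$ at the $i$-th observation, and set $Q_{j,i}=Q_{j,i-1}(1-\theta_jv_{j,i}/2)$. By \eqref{eq:iso},
\[
\sum_j\frac{\omega_j}{Q_{j,i}}-\sum_j\frac{\omega_j}{Q_{j,i-1}}
=\sum_j\frac{w_jv_{j,i}}{1-\theta_jv_{j,i}/2}\le\sum_jw_j(v_{j,i}+\theta_jv_{j,i}^2)\le0 .
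\]
Thus $Q_{j,m}\ge\omega_j$ for every sample.

Let $\bar v_{j,i}$ be the conditional mean of $v_{j,i}$ given the past. The variable $Q_{j,m}\exp(\frac{\theta_j}2\sum_i\bar v_{j,i})$ has expectation at most one. With probability at least $1-\delta$ it is at most $1/(\delta\omega_j)$ for all $j$, and then $\sum_i\bar v_{j,i}\le(16/\rho_j)\log(1/(\delta\omega_j^2))$. For $q_j=m^{-1}\sum_iq_{j,i}$, this sum equals $N(u_{\lambda_j}(h_j)-u_{\lambda_j}(q_j))$.
\end{proof}

The loss in the next proposition depends neither on the length of the list nor on the complexity of its sets.

\begin{proposition}\label{prop:chain}
Consider any finite list of certificates that includes the trivial ones and whose sets depend on $(x,\xi_1)$. Block 4 determines a finite family $\mathcal B$ of nested sets, containing $\emptyset$ and $\X$, such that with probability at least $1-\delta$, for all $\lambda\ge0$ and every listed $(G,f,k)$,
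\[
\max_{B\in\mathcal B}u_\lambda(B)\ge f-\lambda k-C\pb\bigl(\text{size of }(G,f,k)\bigr).
\]
\end{proposition}

\begin{proof}
\textit{Step 1: a reserve.} Let $C_1$ be a large universal constant, to be fixed in Step~5. The constants in Steps 2--5 do not depend on it. In every nontrivial triple, lower $f$ by $C_1\ph(\text{size})$, and discard the triple if its new size is below $\kappa$ or its new $f$ is negative. Let $U(\lambda)$ be the largest value in the new list.

A discarded low triple has value at most $\kappa$. A discarded high triple of positive value has $\lambda/\pi_0<2$, so its value exceeds that of $\X$ by at most $2\kappa$. It therefore suffices to achieve $\max_{B}u_\lambda(B)\ge U(\lambda)$ for all $\lambda>0$; the case $\lambda=0$ is covered by $\X$. Every remaining certificate has the reserve $F(G)-f\ge C_1\ph(\text{size})$.

\textit{Step 2: bands and knots.} Let $(G_y,f_y,k_y)$ attain $U(e^{-y})$, chosen piecewise constant and right-continuous in $y\in\mathbb R$. Optimality at $y'$ gives $k_{y'}-k_y\le e^{y'}(f_{y'}-f_y)$, and hence
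\begin{equation}\label{eq:breg}
0\le U(e^{-y})-(f_{y'}-e^{-y}k_{y'})\le(f_{y'}-f_y)(e^{y'-y}-1).
\end{equation}
This holds for any choice of maximizers at $y$ and $y'$. Both $f_y$ and $k_y$ are nondecreasing.

A \emph{band} of index $l\ge0$ is the set of $y$, if nonempty, at which the maximizer has a given type (low or high) and size in $(2^{-l-1},2^{-l}]$. Bands are bounded intervals. From left to right come the low bands with decreasing index, then the high bands with increasing index. Outside the bands the maximizer is $\emptyset$ or $\X$, and nothing needs to be proved.

Fix a band $I$ of index $l$. Write $t=2^{-l}\ge\kappa$ and $\eps=\eps_l=\ph(t)/t\le1$. Let $O=\emptyset$ if $I$ is low and $O=\X$ if $I$ is high, and put $W(y)=U(e^{-y})-u_{e^{-y}}(O)$.
\begin{itemize}
\item On a low band, $W=f_y-e^{-y}k_y\ge0$ and $f_y\le t$. Here $W$ is increasing.
\item On a high band, $W=\gamma(1-\pi_0k_y)-(1-f_y)\ge0$, where $\gamma=e^{-y}/\pi_0\le2$ because $U\ge0$. Here $W$ is decreasing.
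\end{itemize}
In both cases $W$ is $2t$-Lipschitz with values in $[0,2t]$, and $f_y$ varies by at most $2t$ on $I$. Place a \emph{knot} at the endpoint of $I$ where $W$ is smallest, and a further knot each time $W$ has grown by $\eps t$. There are at most $1+2/\eps$ knots, at mutual distance at least $\eps/2$.

\textit{Step 3: smoothing.} Within this step, extend $(G_y,f_y,k_y)$ from $I$ to $\mathbb R$ by its first and last values on $I$. For $y$ in the closure of $I$ define
\begin{align*}
\rho(y)&=\sup\bigl\{0<r\le\min\{1,\eps+\operatorname{dist}(y,\partial I)\}:\ r(f_{y+r}-f_{y-r})\le2\eps t\bigr\},\\
h_y&=\frac1{2\rho(y)}\int_{y-\rho(y)}^{y+\rho(y)}\one_{G_{y'}}\,dy' .
\end{align*}
Then $\rho\ge\eps$. If $r>|y-y'|$ is admissible at $y$, then $r-|y-y'|$ is admissible at $y'$, so $\rho$ is $1$-Lipschitz. The uniform laws on the two windows are therefore at total variation distance at most $|y-y'|/\max\{\rho(y),\rho(y')\}$. Thus \eqref{eq:slow} holds for consecutive knots of one band. By \eqref{eq:breg}, every certificate in the open window around $y$ has value at least $U(e^{-y})-4\eps t$ at price $e^{-y}$.

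For $\alpha\ge1$, at most $C\alpha^2$ knots of $I$ have $\rho<\alpha\eps$. This is clear if $\alpha\eps>1$, from the total number of knots. Otherwise, at most $6\alpha$ knots lie within $\alpha\eps$ of $\partial I$. Around each other knot with $\rho<\alpha\eps$, the function $f$ increases by more than $2t/\alpha$ on the interval of radius $\alpha\eps$. Fewer than $\alpha$ such intervals can be disjoint, and by the spacing of the knots they split into at most $5\alpha$ families of disjoint intervals. This proves the count.

Consequently $\sum e^{-\rho(y)/\eps}\le C$, the sum being over the knots of $I$. Give the knot $y$ the weight $\omega=t\,e^{-\rho(y)/\eps}/C$. There are at most two bands of each index, so for a suitable $C$ all the weights sum to at most one.

\textit{Step 4: separating the bands.} Since $\eps_{l+1}\ge\sqrt2\,\eps_l$, we have $\sigma_l:=\eps_0+\dots+\eps_l\le4\eps_l$. Move each knot $y$ of a band of index $l$ to $\tilde y=y-\sigma_l$ if the band is low, and to $\tilde y=y+\sigma_l$ if it is high. Keep its $\rho$, $h$ and $\omega$. Distances within a band do not change. The distance between knots in different bands, of indices $l$ and $l'$, grows by at least $\max\{\eps_l,\eps_{l'}\}$. Because $\rho\le\eps+\operatorname{dist}(\cdot,\partial I)$, that distance is now at least as large as both radii. Hence \eqref{eq:slow} holds for the whole sequence of moved knots.

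Put $\tilde\lambda=e^{-\tilde y}$. The change of price lowers the value of a certificate in the window, measured relative to $O$, by at most $C\eps t$. In a low band this follows from $e^{-y}k\le et$, and in a high band from $\gamma(1-\pi_0k)\le2t$. Since $\eps t=\ph(t)$ and the reserve is at least $C_1\ph(t)/2$,
\begin{equation}\label{eq:reserve}
u_{\tilde\lambda}(h_y)-u_{\tilde\lambda}(O)\ge W(y)+(C_1/2-C)\ph(t).
\end{equation}
All prices $\tilde\lambda$ are at most one. In a low band, \eqref{eq:reserve} gives $u_{\tilde\lambda}(h_y)>0$ for large $C_1$, which forces $\tilde\lambda<1$. In a high band, $\tilde\lambda\le e^{-y}\le2\pi_0\le1$.

\textit{Step 5: conclusion.} Apply Lemma~\ref{lem:order} to the moved knots. Let $\mathcal B$ consist of $\emptyset$, $\X$ and the nested sets $B_y=\{\xi_2\le q_y\}$, one for each knot. The loss at a knot is at most
\[
\frac{C\,(H(t)+\rho(y)/\eps)}{N\rho(y)}\le\frac{CH(t)}{N\eps}=C\ph(t).
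\]
Choose $C_1$ so large that \eqref{eq:reserve} yields $u_{\tilde\lambda}(B_y)-u_{\tilde\lambda}(O)\ge W(y)+\ph(t)$.

Now let $y'\in I$ and $\lambda=e^{-y'}$. Take the nearest knot $y$ of $I$ on the side where $W$ is smaller, so that $W(y')\le W(y)+\ph(t)$. In a low band, $\lambda\le\tilde\lambda$ and $u_\lambda(B_y)-u_\lambda(O)$ is nonincreasing in $\lambda$. In a high band, $\lambda\ge\tilde\lambda$ and this difference is nondecreasing. In both cases $u_\lambda(B_y)-u_\lambda(O)\ge W(y')$, that is, $u_\lambda(B_y)\ge U(\lambda)$.
\end{proof}

\subsection{Calibration}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
\textit{Step 1: the nested family is competitive.} Propositions~\ref{prop:cert} and~\ref{prop:chain} give
\[
\max_{B\in\mathcal B}u_\lambda(B)\ge u_\lambda(h)-C\pb(t(h))\qquad(\lambda\ge0)
\]
for $h\in\A$. By concavity of $\pb(t(\cdot))$, the same holds for $h\in\operatorname{conv}\A$. In the definition of $M_b^\star$ we may require $c(h)=b$, by mixing with $\X$, and then $t(h)\le t_b$. Linear programming duality gives
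\[
\max\{F(h):h\in\operatorname{conv}\mathcal B,\ c(h)\le b\}
=\min_{\lambda\ge0}\Bigl(\lambda b+\max_{B\in\mathcal B}u_\lambda(B)\Bigr)\ge M_b^\star-C\pb(t_b).
\]
Let $h'$ attain this maximum, with $c(h')=b$. Since $F(h')\ge b\pi_0$, we have $\min\{F(h'),1-F(h')\}\le t_b$.

\textit{Step 2: certificates for $\mathcal B$.} We use block~5. A nested family has VC dimension at most one, so \eqref{eq:vc} applies to $F$ and $\mu$ on $\mathcal B$. In addition, with probability at least $1-C\delta$,
\begin{equation}\label{eq:load}
|\hat c(B)-c(B)|\le C\bigl(\pb(c(B))+c(B)\ph(1)\bigr)\qquad(B\in\mathcal B).
\end{equation}
Indeed, for each integer $i$ with $2^i\ge\kappa$, take the largest set of $\mathcal B$ with load at most $2^i$. Apply Bernstein's inequality to the number of observations in it, and then the Dvoretzky--Kiefer--Wolfowitz inequality inside it. With $x=\log(1/\delta)+|i|+1$, the deviations for all its subsets in $\mathcal B$ are at most $C(\sqrt{2^ix/N}+x/N)$, except with probability $Ce^{-x}$. This bound is at most $C\pb(2^i)$ for $i\le0$ and at most $C2^i\ph(1)$ for $i>0$, which proves \eqref{eq:load}.

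Since $\ph(1)\le\sqrt\kappa$ is small, we obtain certificates $(B,f(B),k(B))$, exact for $\emptyset$ and $\X$, with
\begin{align}
F-f&\le C\pb(\min\{F,1-F\}),\label{eq:f}\\
k-c&\le C\min\bigl\{\pb(c)+c\ph(1),\ \pb(1-\pi_0c)/\pi_0\bigr\}.\label{eq:k}
\end{align}
Replacing $k(B)$ by $\min_{B'\supseteq B}k(B')$, we may assume that $k$ is nondecreasing along $\mathcal B$.

\textit{Step 3: the score.} Let $\Phi$ be the least concave majorant on $[0,1/\pi_0]$ of the points $(k(B),f(B))$. Its vertices correspond to an increasing sequence of sets. If $b$ lies between consecutive vertices $B\subset B'$, let $\hat h_b$ flag $B$, together with the points of $B'\setminus B$ for which
\[
\xi_3\le\frac{b-k(B)}{k(B')-k(B)} .
\]
These sets increase with $b$, and $\hat h_b=\one_{\{s\le b\}}$, where $s$ is the least capacity at which a point is flagged. By construction, $c(\hat h_b)\le b$ and $F(\hat h_b)\ge\Phi(b)\ge b\pi_0$ for all $b$.

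\textit{Step 4: conclusion.} Average $f$ and $k$ with the mixture weights of $h'$, and call the results $f'$ and $b+D$. The right sides of \eqref{eq:f} and \eqref{eq:k} are concave. Hence $f'\ge F(h')-C\pb(t_b)$, and $D\ge0$ is at most the right side of \eqref{eq:k} at $c=b$. Mixing with $\emptyset$ gives
\[
\Phi(b)\ge\frac{b}{b+D}f'\ge f'-\min\{1,b\}\frac Db .
\]
If $b\pi_0\ge1/2$, then $t_b=1-b\pi_0$, and the second bound in \eqref{eq:k} gives $D/b\le C\pb(t_b)$. If $b\pi_0<1/2$, then $t_b\ge\min\{1,b\}/2$, and the first bound gives $\min\{1,b\}D/b\le C\pb(t_b)$. In both cases $\Phi(b)\ge M_b^\star-C\pb(t_b)$.

If $t_b\ge\kappa$, then $\pb(t_b)\le2\ph(t_b)\le Cr_b$. If $t_b<\kappa$, then $\Phi(b)\ge b\pi_0$ bounds the shortfall by $t_b\le Cr_b$. Thus $M_b(\hat h_b)\ge\Phi(b)\ge M_b^\star-Cr_b$ for all $b$.
\end{proof}

\section{The Limits of Capacity-Aware Learning}\label{sec:lower}

\subsection{The minimax lower bound}

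\begin{proof}[Proof of Theorem~\ref{thm:lower}]
\textit{Step 1: the distributions.} Put $a=\min\{b\pi_0,1-b\pi_0\}$.
\begin{itemize}
\item If $b\pi_0\le1/2$, let $K=\max\{2,\lceil1/b\rceil\}$ and $\eta_0=1/(2\max\{b,1\})$, and use the upper sign below.
\item If $b\pi_0>1/2$, let $K=\lfloor1/a\rfloor$ and $\eta_0=\pi_0$, and use the lower sign.
\end{itemize}
In both cases $K\ge2$, $Ka\le1$, $\log K\ge\log(e/t_b)/C$, and $w:=a\eta_0/\pi_0\ge t_b/2$.

Choose distinct points $x_0$ and $x_{j,i}$, for $j\le J$ and $i\le K$, from the set that witnesses richness. Under (b) we have $K=2$, and we use a shattered set instead, with $J=\lfloor(V-1)/2\rfloor\ge V/4$. Give mass $a/J$ to each $x_{j,i}$ and the rest to $x_0$. For $\sigma\in\{1,\dots,K\}^J$ and $0<\Delta\le1/2$, set
\[
\PP(Y=0\mid X=x_{j,i})=\eta_0\bigl(1\pm\Delta(\one_{\{i=\sigma_j\}}-1/K)\bigr).
\]
Choose $\PP(Y=0\mid X=x_0)$ so that the prevalence is $\pi_0$. This value does not depend on $\sigma$. It lies in $[0,\eta_0]$ in the first case and equals $\eta_0$ in the second. The class $\C_b$ contains a classifier that flags exactly the points $x_{j,\sigma_j}$ in the first case, and exactly the other points in the second.

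Thin the learner's rule, or mix it with $\X$, to obtain $h$ with $c(h)=b$ and $F(h)\ge M_b(\hat h)$. This operation uses only $\mu$. Let $p_{j,i}$ be the probability that $h$ flags $x_{j,i}$ in the first case, and the probability that it does not in the second. Write $\bar p_j=K^{-1}\sum_ip_{j,i}$. Then $J^{-1}\sum_j\bar p_j\le1/K$. Comparing utilities at the price $\eta_0$ shows that the shortfall is at least $w\Delta D_\sigma$, where
\[
D_\sigma=1-\frac1K-\frac1J\sum_j(p_{j,\sigma_j}-\bar p_j)\in[0,1].
\]

\textit{Step 2: the dimension term.} Let $\sigma$ be uniform, and take $\Delta^2=\min\{1/4,J\log K/(64n\pi_0w)\}$. Let $I_j$ be the mutual information between $\sigma_j$ and the sample. Condition on the other coordinates, and compare with the law in which row $j$ has constant conditional probability $\eta_0$. The $\chi^2$ bound on the Kullback--Leibler divergence gives
\[
I_j\le2n\pi_0w\Delta^2/J\le(\log K)/32 .
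\]
With $\theta=\frac12\log K$, the Donsker--Varadhan inequality gives $\theta\,\E p_{j,\sigma_j}\le I_j+(e^\theta-1)\E\bar p_j$. Therefore
\[
\frac1J\sum_j\E(p_{j,\sigma_j}-\bar p_j)\le\frac1{16}+\frac{e^\theta-1-\theta}{\theta K}\le\frac1{16}+\frac{\theta e^{-\theta}}2<\frac14 .
\]
So $\E D_\sigma\ge1/4$, and for some $\sigma$ we have $\PP(D_\sigma\ge1/8)\ge1/7>\delta$.

\textit{Step 3: the confidence term.} Now take $\Delta^2=\min\{1/4,\log(1/\delta)/(64n\pi_0w)\}$, $\sigma\equiv1$ and $\sigma'\equiv2$. The number $v=J^{-1}\sum_j(p_{j,1}+p_{j,2})$ is at most one, so
\[
D_\sigma+D_{\sigma'}\ge2-2/K-v(1-2/K)\ge1 .
\]
The divergence between the two laws of the sample is at most $16n\pi_0w\Delta^2\le\frac14\log(1/\delta)$. By the Bretagnolle--Huber inequality, under one of these laws the corresponding $D$ is at least $1/2$ with probability at least $\delta^{1/4}/4>\delta$.

The larger of the two values of $w\Delta/8$ in Steps 2 and 3 is at least $r_b/C$.
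\end{proof}

For half-spaces, each atom can be spread uniformly over a small ball. The lower bound thus also holds for distributions with densities, which is the setting of~\cite{FF}.

\subsection{Comparison with selection from the class}

The next result uses the coupon-collector obstruction familiar from proper PAC learning; see~\cite{BHMZ}.

\begin{proposition}\label{prop:proper}
There is a class $\C$ on $\mathbb R$, of VC dimension one, with the following property. Suppose $b\ge1$, $b\pi_0\le10^{-5}$ and $n\pi_0\le\log(1/(b\pi_0))/(128b)$. For every procedure with output $\hat h\in\operatorname{conv}\A$, there is a distribution with densities and prevalence $\pi_0$ for which $M_b^\star=1$ and $\E M_b(\hat h)\le1/4$.
\end{proposition}

\begin{proof}
Take pairwise disjoint unit intervals $I_K$ and $I_{K,i}$, for $K\ge2$ and $0\le i\le K$. Let the flagged regions be the sets $I_K\cup I_{K,i}$. They shatter no pair of points.

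Fix $K=\lfloor(1-\pi_0)/(8b\pi_0)\rfloor$, and draw $\iota$ uniformly from $\{0,\dots,K\}$. The minority class is uniform on $I_K$, and the majority class is uniform on $\bigcup_{i\ne\iota}I_{K,i}$. The set $I_K\cup I_{K,\iota}$ shows that $M_b^\star=1$. Every other member of $\A$ with positive sensitivity has load at least $8b$. Hence $M_b(\hat h)$ is at most $1/8$ plus the weight that $\hat h$ gives to $I_K\cup I_{K,\iota}$.

Let $T$ count the intervals $I_{K,i}$, $i\ne\iota$, that contain no observation. Given the sample, $\iota$ is uniform among $T+1$ candidates, so the expected weight is at most $\E[1/(1+T)]$. We have
\[
\E T\ge Ke^{-32nb\pi_0}\ge(b\pi_0)^{-3/4}/32\ge48 .
\]
The indicators that sum to $T$ are negatively correlated, so $\operatorname{Var}T\le\E T$. Chebyshev's inequality gives $\E[1/(1+T)]\le6/\E T\le1/8$. Averaging over $\iota$ completes the proof.
\end{proof}

For example, let $b=1$ and $\pi_0\to0$, with $n\pi_0$ of order $\sqrt{\log(1/\pi_0)}$. Every method that selects from this class then has worst-case expected shortfall at least $3/4$, however it uses the capacity in training. The shortfall in Theorem~\ref{thm:upper} tends to zero.

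\section{Extension to Nonrandomized Classifiers}\label{sec:ext}

\begin{proposition}
Suppose that $\X=\mathbb R^d$ and $\mu$ has no atoms. Then Theorem~\ref{thm:upper} holds for a score that depends on $x$ alone, with $r_b$ replaced by $r_b+\log(1/\delta)/(n\pi_0)$. The probability now includes random choices made during training.
\end{proposition}

The added term matters only when $1-b\pi_0<\log(1/\delta)/(n\pi_0)$. Otherwise it is at most $r_b$, or the trivial bound $M_b^\star\le b=r_b$ applies.

\begin{proof}
Compute $s$ and $\Phi$ from half of the sample; in the small-sample case take $\Phi(b)=b\pi_0$. Among the dyadic partitions of $\mathbb R^d$ with side at most one, choose the coarsest that separates the remaining $n'$ points. Put $\ell=\log(2/\delta)$.

For any dyadic partition, let $\Psi=\sum_Q\psi(n'\mu(Q))$, where $\psi(v)=v-\log(1+v)$. Under refinement, $\Psi$ decreases to zero. A Poisson number of points with mean $n'$ is separated with probability $e^{-\Psi}$. Such a number is at most $n'$ with probability at least $1/2$, so $n'$ points are separated with probability at most $2e^{-\Psi}$. Apply this to the finest partition with $\Psi>\ell$, if there is one. It follows that the chosen partition has $\Psi\le\ell$ with probability at least $1-\delta$. Since $\psi(v)\ge\min\{v,v^2\}/4$, the cubes of mass above $1/n'$ then have total mass at most $4\ell/n'$. The other cubes, which we call light, satisfy $\sum\mu(Q)^2\le4\ell/n'^2$.

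Draw one independent uniform vector $\xi_Q$ for each cube, and put $s^\circ(x)=s(x,\xi_Q)$ for $x\in Q$. For $\nu\in\{\mu,\pi_0F\}$, the quantity $\nu(s^\circ\le b)$ has mean $\nu(\hat h_b)$. It is a sum over cubes of independent nondecreasing functions of $b$ with values in $[0,\mu(Q)]$. By Jensen's inequality, symmetrization and L\'evy's inequality, the light cubes contribute at most $4(\sum\mu(Q)^2)^{1/2}$ to the expected uniform deviation. McDiarmid's inequality then shows that, with probability at least $1-C\delta$, the load and sensitivity of $\{s^\circ\le b\}$ are within $D=C\ell/(n\pi_0)$ of those of $\hat h_b$, for all $b$.

Use the score $s^\circ+D$. It is feasible at every $b$. For $b\ge D$ its sensitivity is at least $\Phi(b-D)-D\ge\Phi(b)-2D$, because $\Phi$ is concave and $0\le\Phi(b)\le b$. For $b<D$ the shortfall is at most $D$. Rescaling $\delta$ completes the proof.
\end{proof}

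\section{Conclusions}\label{sec:concl}

For a given VC dimension and confidence level, the worst-case difficulty of capacity-constrained classification is governed by two numbers: the expected minority count $n\pi_0$ and the scale $\min\{b,1-b\pi_0\}$. Knowing the capacity during training, or knowing the law of the features, improves the minimax shortfall by at most a constant factor. This is compatible with the empirical gains of capacity-aware training reported in~\cite{FF}, which are measured against particular fixed scores.

The result has limits. The procedure enumerates traces of the class and is not computationally efficient, and we have not optimized its constants. At scarce and ample capacities, the lower bound is proved for rich classes such as half-spaces, and other classes may admit smaller rates there. An efficient implementation, and a version with several rare classes and separate budgets, remain open.

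\end{document}
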